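\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{remark}[theorem]{\indent Remark}
\newtheorem{proposition}[theorem]{\indent Proposition}

\newcommand{\AWGNC}{\mbox{\tiny AWGNC}}
\newcommand{\BSC}{\mbox{\tiny BSC}}
\newcommand{\maxfrac}{\mbox{\tiny max-frac}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\w}{\mathsf{w}}
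\newcommand{\ff}{\mathbb{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\title{\LARGE\bf Sharp Distance Thresholds for AWGNC and BSC
  Pseudocodeword Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
  The \emph{pseudocodeword redundancy} $\rho(\cC)$ of a binary linear
  $[n,k,d]$ code $\cC$ is the least number of parity checks with which
  the minimum pseudoweight reaches $d$.  Zumbr\"agel, Flanagan and
  Skachek computed it for short codes and showed that it is finite
  whenever $d\le 3$.  We determine exactly which minimum distances
  guarantee finiteness at every length: these are $d\le 8$ for the
  AWGNC and $d\le 5$ for the BSC.  For the AWGNC we prove that
  $\rho(\cC)=n-k$ if $d\le 3$, that $\rho(\cC)\le n-k+O(\log n)$ if
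  $d\le 7$, and that $\rho(\cC)=O(n)$ if $d=8$.  In the last case some
  codes with $n-k=O(\log n)$ need $\Omega(\sqrt n)$ checks.  In
  particular, both binary Golay codes have finite AWGNC pseudocodeword
  redundancy, which answers a question left open by the same authors.
\end{abstract}


\section{Introduction}

Linear-programming (LP) decoding of a binary linear code~\cite{FWK} can
fail because of pseudocodewords, which are the points of the
fundamental cone of the parity-check matrix in use~\cite{VK}.  Their
effect on the additive white Gaussian noise channel (AWGNC) and on the
binary symmetric channel (BSC) is measured by the corresponding
\emph{pseudoweights}~\cite{FKKR}, and both of these are at least the
max-fractional weight.  The minimum pseudoweight never exceeds the
minimum distance $d$, but redundant checks may raise it.  The
pseudocodeword redundancy $\rho(\cC)$ counts the checks that are needed
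to raise it to $d$, and it is infinite if this cannot be done.

The analogous quantity for the erasure channel, the stopping
redundancy, is always finite~\cite{SV}.  Kelley and Sridhara~\cite{KS}
began the study of the BSC case.  Zumbr\"agel, Flanagan and
Skachek~\cite{ISIT,Journal} showed that long random codes of fixed rate
have infinite AWGNC and BSC pseudocodeword redundancy with high
probability.  They also showed that $d\le 3$ implies finiteness for all
three weights, by using all dual codewords as
checks~\cite[Prop.~5.6]{ISIT}.  Beyond this, finiteness is known for
special families, such as geometrically perfect codes~\cite{Kashyap},
certain codes from designs and geometries~\cite{XF,Journal}, and
certain codes with repeated coordinates~\cite{LZGW}.  Whether the two
binary Golay codes have finite AWGNC pseudocodeword redundancy is left
open in~\cite[Ex.~4.1]{ISIT} and~\cite[Ex.~3.6]{Journal}.

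Our starting point is~\cite{Expl}, where the pseudocodeword redundancy
is computed for all codes of length at most $9$ (AWGNC) or at most $8$
(BSC and max-fractional weight).  It is proved there that for $d\le 2$
every parity-check matrix has minimum pseudoweight $d$.  For the AWGNC,
the computation shows that this remains true for $d=3$ up to length
$9$, and that no code up to this length has infinite pseudocodeword
redundancy.

We remove the restriction on the length from these findings and
determine the exact range of $d$ in which they hold for all codes.
Each weight has three thresholds, listed in
Table~\ref{table:thresholds}.  Up to distance $d_1$ every parity-check
matrix has minimum pseudoweight $d$.  Up to $d_2$ a logarithmic number
of redundant checks suffices to reach $d$, and up to $d_3$ a finite
number suffices.  None of the thresholds can be increased.  The
starred entries follow from~\cite{ISIT,Expl}; to our knowledge the
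others are new.

\begin{table}[h]
  \caption{The Distance Thresholds}\label{table:thresholds}
  {\centering
    \begin{tabular}{l|ccc}
      weight & $d_1$ & $d_2$ & $d_3$ \\\hline
      max-fractional & $2^*$ & $2$ & $3^*$ \\
      BSC & $2^*$ & $3$ & $5$ \\
      AWGNC & $3$ & $7$ & $8$
    \end{tabular}\\}
\end{table}

Section~\ref{sec:settings} fixes the notation and states the main
theorem.  Section~\ref{sec:basic} treats arbitrary parity-check
matrices and proves the inequalities used later.  Finiteness is
established in Section~\ref{sec:balanced}, which includes the Golay
codes, and the number of rows is bounded in Section~\ref{sec:rows}.
Section~\ref{sec:sharp} contains the lower bounds.  No proof relies on
a computer search.


\section{General Settings}\label{sec:settings}

Throughout, $\cC$ is a binary linear $[n,k,d]$ code with $k\ge 1$.  We
write $r=n-k$ and $\cI=\{1,\dots,n\}$.  A \emph{parity-check matrix}
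of $\cC$ is any binary matrix $\bH$ whose rows span the dual code
$\cC^\perp$.  Its \emph{fundamental cone} $\cK(\bH)$ consists of the
non-negative vectors $\bx\in\rr^n$ such that
\begin{equation}\label{eq:cone}
  x_\ell \le \sum_{i\in\supp(\bh)\setminus\{\ell\}} x_i
\end{equation}
for every row $\bh$ of $\bH$ and every $\ell\in\supp(\bh)$.  These
vectors are the \emph{pseudocodewords}.

Let $\bx\in\rr^n$ be non-negative and nonzero, and let
$x'_1\ge\dots\ge x'_n$ be its entries in sorted order.  Its \emph{tail
sums} are
\[ T_j = \sum_{i\ge j} x'_i \;. \]
Let $\Phi$ be the function on $[0,n]$ that is linear between
consecutive integers and has $\Phi(j)=x'_1+\dots+x'_j$ for
$j=0,\dots,n$.  The three weights of $\bx$ are~\cite{FKKR,VK}
\begin{gather*}
  \w_{\AWGNC}(\bx) = \frac{(\sum_i x_i)^2}{\sum_i x_i^2} \;, \qquad
  \w_{\maxfrac}(\bx) = \frac{\sum_i x_i}{x'_1} \;, \\
  \w_{\BSC}(\bx) = 2\,\Phi^{-1}(\Phi(n)/2) \;.
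\end{gather*}
Since $\sum_i x_i^2\le x'_1\sum_i x_i$ and $\Phi(\xi)\le x'_1\xi$, the
max-fractional weight is the smallest of the three.

For each weight, $\w^{\min}(\bH)$ denotes its minimum over the nonzero
pseudocodewords.  Codewords are pseudocodewords, so
$\w^{\min}(\bH)\le d$.  The \emph{pseudocodeword redundancy}
$\rho(\cC)$ is the least number of rows of a parity-check matrix of
$\cC$ with $\w^{\min}(\bH)=d$, or $\infty$ if there is no such matrix.
Clearly $\rho(\cC)\ge r$.  In the terminology of~\cite{Expl}, the code
is in \emph{class~0} if $\rho(\cC)=\infty$, and in \emph{class~3} if
all of its parity-check matrices satisfy $\w^{\min}(\bH)=d$.

We can now state the main result.  Its proof is completed in
Section~\ref{sec:sharp}.

\begin{theorem}\label{thm:main}
  Fix one of the three weights, and take $d_1,d_2,d_3$ from
  Table~\ref{table:thresholds}.  The following hold for binary linear
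  codes, with absolute implied constants.
  \begin{enumerate}
  \item[(a)] Every code with $d\le d_1$ is in class~3, and so has
    $\rho(\cC)=r$.  No code with $d>d_1$ and $r\ge 4$ is in class~3.
  \item[(b)] Every code with $d\le d_2$ has
    $\rho(\cC)\le r+O(\log n)$.  For each $d>d_2$ there are
    arbitrarily long codes of minimum distance $d$ with
    $r\le(d-1)\log_2 n$ and $\rho(\cC)\ge\sqrt n/(5d)$.
  \item[(c)] Every code with $d\le d_3$ has $\rho(\cC)=O(n\log n)$,
    and $\rho(\cC)=O(n)$ if in addition $d\ge 5$.  For each $d>d_3$
    there are arbitrarily long codes of minimum distance $d$ in
    class~0.
  \end{enumerate}
\end{theorem}


\section{Basic Results}\label{sec:basic}

For $n\le 9$ the next statement was found by computer in~\cite{Expl}.

\begin{theorem}\label{thm:three}
  If $d\ge 3$, then every parity-check matrix $\bH$ of $\cC$ satisfies
  $\w^{\min}_{\AWGNC}(\bH)\ge 3$.
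\end{theorem}

\begin{proof}
  Let $\bx\in\cK(\bH)$ be nonzero, and permute the columns so that
  $x_1\ge\dots\ge x_n$.  Put $\sigma_i=\sum_{j>i}x_j-x_i$.  Then
  \[ \Big(\sum_i x_i\Big)^2-3\sum_i x_i^2 = 2\sum_i x_i\sigma_i \;, \]
  and we must show that this is non-negative.  If $j$ is the smallest
  index in the support of a row $\bh$, then \eqref{eq:cone} gives
  \begin{equation}\label{eq:slack}
    \sigma_j \ge \sum_{i>j,\ h_i=0} x_i \ge 0 \;.
  \end{equation}

  The last positive entry of $\bx$ has $\sigma_i<0$, so there is a
  least index $q$ with $\sigma_q<0$.  As $d\ge 3$, the columns of
  $\bH$ are nonzero and distinct.  Hence $q\ge 2$ by \eqref{eq:slack},
  and some row $\bh$ has exactly one of $q-1$ and $q$ in its support.
  Let $j\le q$ be the smallest index in this support.  By
  \eqref{eq:slack} we have $j\ne q$, so $j\le q-1$.  The element of
  $\{q-1,q\}$ outside $\supp(\bh)$ is therefore larger than $j$, and
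  \eqref{eq:slack} yields $\sigma_j\ge x_q$.  By the choice of $q$,
  \[ \sum_{i<q}x_i\sigma_i \ge x_j\sigma_j \ge x_q^2 \;. \]
  For the remaining terms we use $\sigma_i\ge -x_i$ for $i>q$, and
  obtain
  \[ \sum_{i\ge q}x_i\sigma_i
     \ge -x_q^2+\sum_{i>q}(x_q-x_i)x_i \ge -x_q^2 \;. \]
  Adding the last two inequalities proves the theorem.
\end{proof}

\begin{corollary}\label{cor:class3}
  A code is in class~3 for the AWGNC if and only if $d\le 3$.  A code
  with $r\ge 4$ is in class~3 for the BSC, or for the max-fractional
  weight, if and only if $d\le 2$.
\end{corollary}

\begin{proof}
  Codes with $d\le 2$ are in class~3 for all three
  weights~\cite[Lemma~III.4]{Expl}, and Theorem~\ref{thm:three} covers
  $d=3$ for the AWGNC.

  Conversely, let $r\ge 4$.  After a permutation of the coordinates,
  $\cC$ has an $r\times n$ parity-check matrix that begins with the
  identity matrix.  Multiply its first four rows from the left by the
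  invertible matrix
  \[ \begin{bmatrix}
      1&1&1&1\\ 0&1&1&0\\ 0&1&0&1\\ 0&1&1&1
     \end{bmatrix} . \]
  The result has the pseudocodeword $(3,1,1,1,0,\dots,0)$, whose AWGNC
  pseudoweight is $3$ and whose other two weights are $2$.  As
  $r\ge d-1$, only the AWGNC case with $d=4$ and $r=3$ remains.  There
  we use the lower right $3\times 3$ block instead, with the
  pseudocodeword $(1,1,1,0,\dots,0)$.
\end{proof}

The values $5$ and $8$ in Table~\ref{table:thresholds} come from the
following lemma.

\begin{lemma}\label{lem:tails}
  Let $\bx\in\rr^n$ be non-negative and nonzero, and let $D$ be an
  integer.
  \begin{enumerate}
  \item[(a)] If $T_3\ge x'_1$, then $\w_{\BSC}(\bx)\ge 3$.  If
    $D\in\{4,5\}$ and $T_{D-1}\ge 2x'_1$, then $\w_{\BSC}(\bx)\ge D$.
  \item[(b)] If $D\ge 4$, $T_{D-1}\ge\frac D4x'_1$ and $T_D\ge x'_1$,
    then $\w_{\AWGNC}(\bx)\ge D$.
  \item[(c)] If $3\le D\le 8$ and $T_{D-1}\ge 2x'_1$, then
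    $\w_{\AWGNC}(\bx)\ge D$.  Equality holds only if $\bx$ is a
    multiple of a vector in $\{0,1\}^n$ of Hamming weight $D$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We may assume that $1=x_1\ge\dots\ge x_n$.  Note that $T_{D-1}\ge 2$
  implies $T_D\ge 1$, which in turn implies $n\ge D$.

  The inequality $\w_{\BSC}(\bx)\ge D$ is equivalent to
  $2\Phi(D/2)\le\Phi(n)$.  For $D=3,4,5$ this reads $x_1\le T_3$,
  $x_1+x_2\le T_3$ and $x_1+x_2\le T_4$, respectively.  Part~(a)
  follows.

  For (b) and (c), let $t=x_{D-1}$ and $u=1-t$, so that $0\le u<1$.
  Put $S=\sum_i x_i$ and $Q=\sum_i x_i^2$, and
  \[ E=\sum_{i\le D-2}(x_i-t) \;, \qquad G=T_{D-1}-2t \;. \]
  Then $F=E+G$ satisfies $S=Dt+F$.  The product $x_i(x_i-t)$ is at
  most $x_i-t$ for $i\le D-2$, and at most $0$ for the other $i$.
  Thus $Q\le tS+E$, and
  \begin{align}
    S^2-DQ &\ge S(S-Dt)-DE \notag\\
    &= (Dt+F)F-D(F-G) \notag\\
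    &= F^2-DuF+DG \notag\\
    &\ge D\,\big(G-\tfrac D4u^2\big) \;. \label{eq:key}
  \end{align}

  To prove (b) we show that $G\ge\frac D4u^2$.

  \emph{Case 1:} $u\le 4/D$.  Here $G=T_D-t\ge u\ge\frac D4u^2$.

  \emph{Case 2:} $u>4/D$.  Here $G\ge\frac D4-2t$ gives
  \[ G-\tfrac D4u^2 \ge t\,\big(\tfrac D4(1+u)-2\big)
     \ge t\,\big(\tfrac D4-1\big) \ge 0 \;. \]

  In (c) we have $G\ge 2u$ and $D\le 8$, so
  $G-\frac D4u^2\ge 2u(1-u)$.  By \eqref{eq:key}, $S^2\ge DQ$, and the
  inequality is strict unless $u=0$.  If $u=0$, then
  $S=D-2+T_{D-1}\ge D$.  Since $Q\le S$, equality then forces $Q=S=D$.
  This means that $\bx$ has $D$ entries equal to $1$ and is zero
  elsewhere.
\end{proof}


\section{Balanced Parity-Check Matrices}\label{sec:balanced}

In this section and the next we assume that $d\ge 3$.  A \emph{marked
set} is a pair $(A,\ell)$ with $\ell\in A\subseteq\cI$ and $|A|=d-2$.
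A binary vector $\bh$ \emph{isolates} $(A,\ell)$ if
$\supp(\bh)\cap A=\{\ell\}$.  We call a parity-check matrix $\bH$ of
$\cC$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
  2x_\ell \le \sum_{i\notin A}x_i
\end{equation}
for all $\bx\in\cK(\bH)$ and all marked sets $(A,\ell)$.

\begin{proposition}\label{prop:balanced}
  If $\bH$ is balanced, then $\w^{\min}_{\maxfrac}(\bH)\ge 3$ and
  \begin{align*}
    \w^{\min}_{\BSC}(\bH) &\ge \min\{d,5\} \;, \\
    \w^{\min}_{\AWGNC}(\bH) &\ge \min\{d,8\} \;.
  \end{align*}
\end{proposition}

\begin{proof}
  Let $\bx\in\cK(\bH)$ be nonzero.  Let $A$ consist of the positions
  of its $d-2$ largest entries, with $\ell$ the position of the
  largest.  By \eqref{eq:balanced}, $T_{D-1}\ge T_{d-1}\ge 2x'_1$ for
  $3\le D\le d$.  The case $D=3$ shows that the max-fractional weight,
  and hence each of the three weights, is at least $3$.  The rest
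  follows from Lemma~\ref{lem:tails}~(a) and~(c).
\end{proof}

We obtain \eqref{eq:balanced} by averaging over rows.  For
$A=\{\ell\}$ this is the argument of~\cite[Thm.~3]{XF}
and~\cite[Thm.~5.1]{ISIT}.  The difference here is that we average only
over rows that avoid the next largest entries.

\begin{lemma}\label{lem:average}
  Suppose that all members of a non-empty list of rows of $\bH$
  (repetitions allowed) isolate $(A,\ell)$, and that each $i\notin A$
  lies in the support of at most a fraction $p$ of them.  Then
  $x_\ell\le p\sum_{i\notin A}x_i$ for all $\bx\in\cK(\bH)$.
\end{lemma}

\begin{proof}
  Each row $\bh$ in the list gives $x_\ell\le\sum_{i\notin A}h_ix_i$
  by \eqref{eq:cone}.  Take the mean of these inequalities.
\end{proof}

Recall the \emph{orthogonal array property} of the dual
code~\cite[Ch.~5]{MS}.  If $B\subseteq\cI$ contains the support of no
nonzero codeword, then the columns of a parity-check matrix indexed by
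$B$ are linearly independent.  A uniformly random word of $\cC^\perp$
therefore has independent uniform entries on $B$.  This applies
whenever $|B|\le d-1$.

\begin{theorem}\label{thm:finite}
  Let $d\ge 3$, and let the rows of $\bH$ be all nonzero words of
  $\cC^\perp$.  Then $\bH$ is balanced.  Hence
  $\rho_{\BSC}(\cC)<\infty$ if $d\le 5$, and
  $\rho_{\AWGNC}(\cC)<\infty$ if $d\le 8$.  Moreover, if $d\le 8$,
  then every pseudocodeword of $\bH$ with AWGNC pseudoweight $d$ is a
  multiple of a codeword.
\end{theorem}

\begin{proof}
  Let $(A,\ell)$ be a marked set and let $i\notin A$.  Since
  $|A\cup\{i\}|=d-1$, there are dual codewords that isolate
  $(A,\ell)$, and exactly half of them have $h_i=1$.  So $\bH$ is
  balanced by Lemma~\ref{lem:average}, and
  Proposition~\ref{prop:balanced} applies.

  Now let $d\le 8$, and let $\bx\in\cK(\bH)$ have AWGNC pseudoweight
  $d$.  By Lemma~\ref{lem:tails}~(c), $\bx$ is constant on its support
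  $B$, and $|B|=d$.  If $B$ were not the support of a codeword, it
  would contain the support of no nonzero codeword.  Some row of $\bH$
  would then meet $B$ in exactly one position, contrary to
  \eqref{eq:cone}.
\end{proof}

The last assertion is the condition under which the ratio of the LP and
maximum-likelihood error probabilities on the AWGNC tends to $1$ at high
signal-to-noise ratio; see~\cite[Sec.~II]{XF}.

Theorem~\ref{thm:finite} settles the question about the $[23,12,7]$
Golay code $\cG_{23}$ and the $[24,12,8]$ Golay code $\cG_{24}$.  For
these codes the checks of minimum weight are already sufficient.

\begin{proposition}\label{prop:golay}
  For each of $\cG_{23}$ and $\cG_{24}$, the dual codewords of weight
  $8$ form a balanced parity-check matrix.  Consequently,
  \[ \rho_{\AWGNC}(\cG_{23})\le 506 \;, \qquad
     \rho_{\AWGNC}(\cG_{24})\le 759 \;. \]
\end{proposition}

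\begin{proof}
  We use the following standard facts~\cite{MS}.  The code $\cG_{24}$
  is self-dual.  The supports of its $759$ words of weight $8$ are
  called octads.  Any $1$, $2$, $3$ or $5$ points lie in exactly
  $253$, $77$, $21$ or $1$ octads, respectively, and distinct octads
  share $0$, $2$ or $4$ points.  The code $\cG_{23}^\perp$ is obtained
  by shortening $\cG_{24}$ at a point $\infty$.  It is a cyclic code
  with irreducible check polynomial, so it is spanned by the cyclic
  shifts of any nonzero word.  Thus the $506$ octads avoiding $\infty$
  span $\cG_{23}^\perp$, and all octads together span $\cG_{24}$.

  Let $(A,\ell)$ be a marked set for $\cG_{24}$, and let $O$ be the
  octad through the five points of $A\setminus\{\ell\}$.  We give a
  list of octads to which Lemma~\ref{lem:average} applies with
  $p=1/2$.

  \emph{Case 1:} $\ell\in O$.  Write $O\setminus A=\{a,b\}$, and let
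  $z\notin O$.  Of the $21$ octads through $\ell,a,z$, exactly
  $\binom62=15$ meet $O$ in four points, one for each pair in
  $O\setminus\{\ell,a\}$.  The other $6$ meet $O$ in $\{\ell,a\}$.
  Summing over the $16$ choices of $z$, we find $16\cdot 6/6=16$
  octads that meet $O$ in $\{\ell,a\}$.  The same holds for
  $\{\ell,b\}$.  These $32$ octads isolate $(A,\ell)$.  Each of $a$
  and $b$ lies in $16$ of them, and each $z\notin O$ lies in $12$.

  \emph{Case 2:} $\ell\notin O$.  Let $z\notin O\cup\{\ell\}$, and let
  $n_j$ count the octads through $\ell$ and $z$ that meet $O$ in $j$
  points.  Counting their incidences with the triples and the points
  of $O$ gives $4n_4=\binom83$ and $2n_2+4n_4=8\cdot 21$.  So
  $n_4=14$, $n_2=56$ and $n_0=77-70=7$.  Summing over the $15$ choices
  of $z$, we find $15\cdot 7/7=15$ octads through $\ell$ that are
  disjoint from $O$.  They isolate $(A,\ell)$, and no point other than
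  $\ell$ lies in more than $7$ of them.

  Finally, for a marked set $(A,\ell)$ of $\cG_{23}$ we use the list
  belonging to $(A\cup\{\infty\},\ell)$.  All of its members avoid
  $\infty$.
\end{proof}


\section{The Pseudocodeword Redundancy for Codes of Small
  Distance}\label{sec:rows}

The matrix in Theorem~\ref{thm:finite} has $2^r-1$ rows.  We now show
that far fewer are needed.  In each construction we append further dual
codewords to a basis of $\cC^\perp$.

\subsection{Logarithmically Many Redundant Rows}

For $d\le 7$, Lemma~\ref{lem:tails}~(b) allows the fraction $1/2$ to be
relaxed to $4/7$.  This leaves room for random sampling of the rows, a
method used for the stopping redundancy by Han and Siegel~\cite{HS}.

\begin{theorem}\label{thm:log}
  Let $M=\lceil 50\,(d-1)\,2^{d-1}\ln n\rceil$.  If $4\le d\le 7$,
  then $\rho_{\AWGNC}(\cC)\le r+M$.  If $d=3$, then
  $\rho_{\BSC}(\cC)\le r+M$.
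\end{theorem}

\begin{proof}
  Draw $M$ words of $\cC^\perp$ independently and uniformly.  Fix a
  marked set $(A,\ell)$ and a position $i\notin A$.  For
  $b\in\{0,1\}$, let $N_b$ count the draws that isolate $(A,\ell)$ and
  have $h_i=b$.  Each draw contributes to $N_b$ with probability
  $\gamma=2^{1-d}$.  For $z=1.04$ we have $z^3+z^{-4}<1.98$, so
  Markov's inequality gives
  \begin{align*}
    \Pr[\,3N_1\ge 4N_0\,] &\le \ex\,z^{3N_1-4N_0} \\
    &= \big(1-2\gamma+\gamma(z^3+z^{-4})\big)^M \\
    &\le e^{-\gamma M/50} \le n^{1-d} \;.
  \end{align*}
  There are fewer than $n^{d-1}$ triples $(A,\ell,i)$.  Hence some
  outcome has $3N_1<4N_0$ for all of them.  Let $\bH$ consist of these
  $M$ words and a basis of $\cC^\perp$.

  Let $\bx\in\cK(\bH)$ be nonzero, with the coordinates ordered so
  that $x_1\ge\dots\ge x_n$.  Take $A=\{1,\dots,d-2\}$ and $\ell=1$.
  For $i=d-1$ we have $N_0>0$, so the support of some row contains $1$
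  and none of $2,\dots,d-1$.  Thus $T_d\ge x_1$.  For $d=3$ the claim
  now follows from Lemma~\ref{lem:tails}~(a).

  For every $i\notin A$ we also have $N_1/(N_0+N_1)<4/7$.  By
  Lemma~\ref{lem:average}, $T_{d-1}\ge\frac74x_1$.  For $4\le d\le 7$
  the claim therefore follows from Lemma~\ref{lem:tails}~(b) with
  $D=d$.
\end{proof}

\begin{remark}
  Since $d\ge 3$ implies $n<2^r$, Theorem~\ref{thm:log} determines the
  pseudocodeword redundancy of each code it covers up to an absolute
  constant factor: it is $\Theta(r)$.  For $d=4$ the logarithmic term
  cannot be replaced by one of smaller order.  Indeed, the extended
  Hamming code of length $2^m$ has $r=m+1$ and stopping redundancy
  $2m-1$~\cite{Etzion}, and the stopping redundancy is a lower bound
  on $\rho_{\AWGNC}$~\cite[Thm.~III.2]{Expl}.
\end{remark}

\subsection{Balanced Matrices with Few Rows}

For the remaining distances we keep \eqref{eq:balanced} exactly.  The
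first construction samples subspaces of $\cC^\perp$ in place of single
words.

\begin{proposition}\label{prop:nlogn}
  Every code with $d\ge 3$ has a balanced parity-check matrix with at
  most $r+2^dn\,((d-2)\log_2n+1)$ rows.
\end{proposition}

\begin{proof}
  Choose $s$ with $2^{d-1}n\le 2^s<2^dn$.  Let $\bG$ be an $s\times n$
  matrix whose rows are independent uniform words of $\cC^\perp$.  Fix
  a marked set $(A,\ell)$.  There are at most $2^{d-2}n$ non-empty
  sets $B\subseteq\cI$ with $|B\setminus A|\le 1$.  Each has
  $|B|\le d-1$, so the columns of $\bG$ indexed by $B$ sum to zero
  with probability $2^{-s}$.  With probability at least $1/2$ none of
  these sums vanishes, and we then call $\bG$ \emph{good} for
  $(A,\ell)$.

  If $\bG$ is good, then for each $i\notin A$ its columns indexed by
  $A\cup\{i\}$ are linearly independent.  As $\bv$ runs through
  $\ff_2^s$, the word $\bv\bG$ thus takes every pattern on
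  $A\cup\{i\}$ equally often.  The words $\bv\bG$ that isolate
  $(A,\ell)$ form a list as in Lemma~\ref{lem:average}, with $p=1/2$.

  Take $L=\lfloor(d-2)\log_2n\rfloor+1$ independent copies of $\bG$.
  There are at most $n^{d-2}<2^L$ marked sets, so with positive
  probability each of them has a good copy.  The row spaces of the $L$
  copies, together with a basis of $\cC^\perp$, then form the required
  matrix.
\end{proof}

For $d\ge 5$ the logarithmic factor can be removed.  We combine the
fourth moment method~\cite{Berger} with the $\varepsilon$-net theorem
of Haussler and Welzl~\cite{HW}.  We use the latter for half-spaces, in
the following form; see~\cite[Sec.~10.2 and~10.3]{Matousek}.

\begin{lemma}\label{lem:net}
  There is an absolute constant $c$ with the following property.  For
  $0<\varepsilon\le 1/2$, every non-empty finite set $X\subseteq\rr^n$
  has a subset of size at most
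  $c\,n\,\varepsilon^{-1}\ln(1/\varepsilon)$ that meets every closed
  half-space containing at least $\varepsilon|X|$ points of $X$.
\end{lemma}

\begin{theorem}\label{thm:linear}
  Every code with $d\ge 5$ has a balanced parity-check matrix with
  $O(d\,4^dn)$ rows.
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:net} to $X=\cC^\perp$, viewed as a subset of
  $\{0,1\}^n$, with $\varepsilon=4^{2-d}/12$.  Let $\bH$ consist of
  the resulting subset and a basis of $\cC^\perp$.

  Fix $\bx\in\cK(\bH)$ and a marked set $(A,\ell)$, and put
  $\tau=\sum_{i\notin A}x_i$.  The dual codewords that isolate
  $(A,\ell)$ form an affine subspace $\Omega$ of $\cC^\perp$ with
  $|\Omega|=2^{2-d}|X|$.  Let
  \[ R=\Big\{\bh\in\Omega \;:\;
       \sum_{i\notin A}x_ih_i\le\tau/2\Big\} \;. \]
  If some row of $\bH$ lies in $R$, then \eqref{eq:cone} gives
  $x_\ell\le\tau/2$, which is \eqref{eq:balanced}.  Now $R$ is the
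  intersection of $X$ with the half-space of all $\bh\in\rr^n$ such
  that
  \[ \sum_{i\notin A}x_ih_i
     +(\tau+1)\Big(1-h_\ell+\!\!\sum_{i\in A\setminus\{\ell\}}\!\!h_i\Big)
     \le\frac\tau2 \;. \]
  It is therefore enough to prove that $|R|\ge\varepsilon|X|$.

  Write $\chi_i(\bh)=(-1)^{h_i}$ and $Z=\sum_{i\notin A}x_i\chi_i$, so
  that $R=\{\bh\in\Omega: Z(\bh)\ge 0\}$.  Let $\ex$ and $\Pr$ refer
  to the uniform distribution on $\Omega$.  By the orthogonal array
  property, $\ex\chi_i=0$ for $i\notin A$, and so $\ex Z=0$.  Since
  $\Omega$ is an affine subspace, each product $\chi_i\chi_j$ is
  either constant on $\Omega$ or has mean zero.  We collect the
  functions $\chi_i$ that agree on $\Omega$ up to sign.  This gives a
  set $B\subseteq\cI\setminus A$ and real numbers $z_i$ such that
  $Z=\sum_{i\in B}z_i\chi_i$ on $\Omega$, where these $\chi_i$ are
  orthonormal on $\Omega$.  Hence $\ex Z^2=\sigma^2$, with
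  $\sigma=(\sum_{i\in B}z_i^2)^{1/2}$.  If $\sigma=0$, then $R=\Omega$
  and we are done.

  Let $\sigma>0$.  As $d\ge 5$, any four of the $\chi_i$ are
  independent uniform signs on all of $X$.  The mean of
  $(\sum_{i\in B}z_i\chi_i)^4$ over $X$ is thus at most $3\sigma^4$.
  Restricting to $\Omega$ gives $\ex Z^4\le K\sigma^4$, where
  $K=3\cdot 2^{d-2}$.  H\"older's inequality
  $(\ex Z^2)^3\le(\ex|Z|)^2\,\ex Z^4$, the identity $\ex Z=0$ and the
  Cauchy--Schwarz inequality now yield
  \[ \frac{\sigma}{\sqrt K} \le \ex|Z| = 2\,\ex\max\{Z,0\}
     \le 2\sigma\sqrt{\Pr[Z>0]} \;. \]
  It follows that $|R|\ge|\Omega|/(4K)=\varepsilon|X|$.
\end{proof}


\section{Codes Showing that the Thresholds are Sharp}\label{sec:sharp}

Our examples are built from BCH codes.  We use the following facts
from~\cite[Ch.~9]{MS}, the last of which is the Carlitz--Uchiyama
bound.

\begin{proposition}\label{prop:bch}
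  Let $\cB$ be the binary narrow-sense BCH code of length $2^m-1$ and
  designed distance $2t+1$, where $2t-1<2^{\lceil m/2\rceil}+1$.  Then
  $\cB$ has minimum distance at least $2t+1$, its dual has dimension
  at most $tm$, and the weight of every nonzero word of $\cB^\perp$
  differs from $2^{m-1}$ by at most $(t-1)2^{m/2}$.
\end{proposition}

The pseudocodewords in part~(a) below have a few large entries and are
otherwise essentially constant, as in~\cite[Lemmas~4.1 and~4.3]{ISIT}.
For part~(b) we adapt the small entries to the rows of the matrix.

\begin{theorem}\label{thm:sharp}
  Fix $d\ge 3$.  For all sufficiently large $m$ there is a code
  $\cC_m$ of length $n=2^m$ and minimum distance $d$, with
  $r\le(d-1)m$, that has the following properties.
  \begin{enumerate}
  \item[(a)] As $m\to\infty$, uniformly over all parity-check matrices
    $\bH$ of $\cC_m$,
    \begin{align*}
      \w^{\min}_{\maxfrac}(\bH) &\le 3+o(1) \;, \\
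      \w^{\min}_{\BSC}(\bH) &\le 5+o(1) \;, \\
      \w^{\min}_{\AWGNC}(\bH) &\le 8+o(1) \;.
    \end{align*}
  \item[(b)] If a parity-check matrix $\bH$ of $\cC_m$ has fewer than
    $\sqrt n/(5d)$ rows, then $\w^{\min}_{\maxfrac}(\bH)<3$,
    $\w^{\min}_{\BSC}(\bH)<4$ and $\w^{\min}_{\AWGNC}(\bH)<8$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Take $\cB$ as in Proposition~\ref{prop:bch} with $t=d-1$, and a
  vector $\be\in\ff_2^{n-1}$ of weight $d-1$.  Define
  \[ \cC_m=\{(\bc+\alpha\be,\,\alpha) \;:\;
     \bc\in\cB,\ \alpha\in\ff_2\} \;. \]
  The word $(\be,1)$ has weight $d$.  Every word with $\bc$ nonzero
  has weight at least $(2d-1)-(d-1)=d$.  So the minimum distance is
  $d$.  The dual code arises from $\cB^\perp$ by appending to each
  word its inner product with $\be$.  In particular, $r\le(d-1)m$.

  Put $N=n-3$ and $\beta=2d\sqrt n$, and let
  $b(\bh)=\sum_{i=4}^n(-1)^{h_i}$.  For nonzero $\bh\in\cC_m^\perp$,
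  Proposition~\ref{prop:bch} gives
  \begin{equation}\label{eq:bias}
    |b(\bh)| \le 2(d-2)\sqrt n+5 \le \beta \;.
  \end{equation}
  We take $m$ so large that $N-\beta\ge 8$ and $n\ge 15$.

  Let $\bH$ be a parity-check matrix of $\cC_m$, and let $U$ be the
  set of its nonzero rows.  Suppose that $y_4,\dots,y_n\in[0,2]$ and
  $a\ge 4$ satisfy
  \begin{equation}\label{eq:heavy}
    \sum_{i\ge 4}h_iy_i \ge a \quad\text{for all } \bh\in U \;.
  \end{equation}
  For $j=1,2,3$, let $\bx^{(j)}$ have the entry $a$ in the first $j$
  positions, the entry $y_i$ in each position $i\ge 4$, and zeros
  elsewhere.  Then $\bx^{(j)}\in\cK(\bH)$.  Indeed, \eqref{eq:cone}
  follows directly from \eqref{eq:heavy} if $\ell\le 3$, while for
  $\ell\ge 4$ its right-hand side is at least $a-2\ge 2\ge y_\ell$.

  Let $Y=\sum_{i\ge 4}y_i$ and $\theta=Y/a$.  The definitions of the
  weights give
  \begin{equation}\label{eq:weights}
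    \begin{aligned}
      \w_{\maxfrac}(\bx^{(1)}) &= 1+\theta \;, \\
      \w_{\AWGNC}(\bx^{(2)}) &\le (2+\theta)^2/2 \;, \\
      \w_{\BSC}(\bx^{(j)}) &= j+\theta \quad\text{if } \theta\le j \;.
    \end{aligned}
  \end{equation}
  For the last line, note that $\Phi(\xi)=a\xi$ on $[0,j]$ and
  $\Phi(n)=a(j+\theta)$.

  For (a), take all $y_i=1$ and $a=(N-\beta)/2$.  Then
  \eqref{eq:heavy} holds by \eqref{eq:bias}, and
  $\theta=2N/(N-\beta)$ tends to $2$.  Apply \eqref{eq:weights}, with
  $j=3$ in the last line.

  For (b), let $M=|U|<\sqrt n/(5d)$.  Since $n\ge 15$, we have
  $N/M>2\beta$.  Define
  \[ y_i = 1-\frac1M\sum_{\bg\in U}(-1)^{g_i} \;\in[0,2] \;. \]
  By \eqref{eq:bias} we have $Y\ge N-\beta\ge 8$, and for every
  $\bh\in U$,
  \begin{align*}
    \sum_{i\ge 4}(-1)^{h_i}y_i
    &= b(\bh)-\frac NM
       -\frac1M\sum_{\bg\in U\setminus\{\bh\}}\!\!b(\bg+\bh) \\
    &\le 2\beta-\frac NM < 0 \;.
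  \end{align*}
  The left-hand side equals $Y-2\sum_{i\ge 4}h_iy_i$.  Hence
  $a=\min_{\bh\in U}\sum_{i\ge 4}h_iy_i$ satisfies $a>Y/2\ge 4$.  So
  \eqref{eq:heavy} holds with $\theta<2$.  Apply \eqref{eq:weights},
  with $j=2$ in the last line.
\end{proof}

Theorem~\ref{thm:finite}, Proposition~\ref{prop:balanced} and
Theorem~\ref{thm:sharp}~(a) together determine how much pseudoweight
the minimum distance alone can guarantee.

\begin{corollary}
  For $d\ge 3$, the infimum of $\max_{\bH}\w^{\min}(\bH)$ over all
  binary linear codes of minimum distance $d$ is $\min\{d,8\}$ for the
  AWGNC, $\min\{d,5\}$ for the BSC, and $3$ for the max-fractional
  weight.
\end{corollary}\smallskip

\emph{Proof of Theorem~\ref{thm:main}:}
Part~(a) is contained in Corollary~\ref{cor:class3}.  It also gives the
upper bounds in (b) and (c) for $d\le d_1$.  The other cases of the
upper bound in (b) are Theorem~\ref{thm:log}.  For $3\le d\le d_3$, a
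balanced matrix has minimum pseudoweight $d$ by
Proposition~\ref{prop:balanced}.  The upper bounds in (c) thus follow
from Proposition~\ref{prop:nlogn} and Theorem~\ref{thm:linear}.  The
second assertions of (b) and (c) follow from
Theorem~\ref{thm:sharp}~(b) and~(a), respectively.
\hfill$\blacksquare$\medskip

For the max-fractional weight the lower bound $\sqrt n/(5d)$ can be
improved when $d=3$.  The next result shows that the upper bound
$2^m-1$ of~\cite[Prop.~5.4]{ISIT} for Hamming codes is attained for
every $m\ge 3$.  The case $m=3$ was computed in~\cite{Expl}.

\begin{proposition}\label{prop:hamming}
  For $m\ge 3$, the Hamming code $\cC$ of length $2^m-1$ has
  $\rho_{\AWGNC}(\cC)=m$, $\rho_{\BSC}(\cC)=\Theta(m)$ and
  $\rho_{\maxfrac}(\cC)=2^m-1$.
\end{proposition}

\begin{proof}
  The first two claims follow from Theorem~\ref{thm:main}.  For the
  third, the matrix of all $2^m-1$ nonzero dual codewords is balanced,
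  so it remains to show that no row can be left out.

  Index the coordinates by the nonzero $v\in\ff_2^m$.  The dual
  codewords are $\bh_u=(u\cdot v)_v$ for $u\in\ff_2^m$.  Suppose that
  $\bh_g$, with $g\ne 0$, is not a row of $\bH$, and choose $\ell$
  with $g\cdot\ell=1$.  Set $x_\ell=2^{m-2}$, set $x_v=1$ if
  $g\cdot v=0$, and let all other entries be zero.  For
  $u\notin\{0,g\}$, the support of $\bh_u$ contains exactly
  $2^{m-2}\ge 2$ positions $v$ with $g\cdot v=0$.  Hence
  $\bx\in\cK(\bH)$, and $\w_{\maxfrac}(\bx)=3-2^{2-m}<3$.
\end{proof}

\begin{remark}
  For $d_2<d\le d_3$ we have not determined the exact order of the
  largest possible value of $\rho(\cC)-r$.  Along the lengths used
  above, it lies between $\sqrt n$ and $n$ for the AWGNC with $d=8$
  and for the BSC with $d=5$.  It lies between $\sqrt n$ and $n\log n$
  for the BSC with $d=4$, and between $n$ and $n\log n$ for the
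  max-fractional weight with $d=3$.
\end{remark}


\end{document}
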